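\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\wo}{\mathbf{w}_{opt}}
\newcommand{\wh}{\hat{\mathbf{w}}_{opt}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
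\newcommand{\cov}{\mathrm{cov}}

\title{\bf Short Proofs of Risk Approximation with Gross Exposure
Constraints for Vast Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Zhang and Yu (2008) explained why a limit on gross exposure
protects a large portfolio from estimation error. Their main theorem
bounds the differences among the oracle, actual and empirical risks by
the largest error in a single covariance entry, and two companion
theorems show that this error grows only logarithmically with the number
of assets. We obtain all three inequalities of the main theorem, with
optimal constants, from one chain of four comparisons. This condenses an
argument that was already short. The larger simplification is in the
rates, whose original proofs quote the smoothness of $L_r$ norms, an
exponential inequality for mixing processes and a Bernstein inequality
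based on cumulants. We replace these three results by a summation by
parts and a counting argument, both given in full. The mixing rate
improves to its endpoint, and more assets are allowed under weak
dependence.
\end{abstract}

\section{Introduction}

The mean-variance analysis of Markowitz (1952) takes a covariance matrix
as its input, and in practice this matrix must be estimated. For 1,000
assets it has 500,500 distinct entries, while a year of trading supplies
about 250 daily observations. An optimizer exploits the resulting errors,
and the portfolio it selects can be much riskier than it appears.
Jagannathan and Ma (2003) found that prohibiting short sales helps, even
when the true optimal portfolio has short positions.

Fan, Zhang and Yu (2008), hereafter FZY, gave a mathematical explanation;
see also their journal version (2012). They compare the smallest
attainable risk (the oracle risk), the true risk of the selected
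portfolio (the actual risk), and its estimated risk (the empirical risk).
Suppose that gross exposure is at most $c$ and every covariance is
estimated to within $a_n$. Their main result, Theorem 1, bounds the three
pairwise differences by $2a_nc^2$, $a_nc^2$ and $3a_nc^2$. Fan, Li and Yu
(2012) record it with the last constant reduced to 1. The underlying idea
is the classical comparison for empirical risk minimization (Devroye,
Gy\"orfi and Lugosi, 1996, Lemma 8.2), which Greenshtein and Ritov (2004)
applied to quadratic risks on $L_1$ balls.

We do not estimate the three differences separately. We place the oracle
and actual risks, in that order, in the interval of radius $a_nc^2$ about
the empirical risk. This takes one line and contains all three bounds.
The ingredients are the classical ones, so the gain at this step is
modest: it is an economy of arrangement, and we claim no new principle.

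The conclusion that errors do not accumulate also needs a bound on $a_n$.
FZY supply it in their Theorems 2 and 3, which account for nearly all of
the technical work. We therefore reprove these as well, using no
concentration inequality from the literature. One lemma handles both
autoregressive and strongly mixing returns, and a second handles weakly
dependent returns. Section 2 states the results, numbered as in FZY, and
Section 3 compares the proofs with earlier ones. The conditions and
proofs are in Appendix A.

\section{Risk minimization with gross-exposure constraints}

Let $\bSigma=(\sigma_{ij})$ be the covariance matrix of $p$ asset returns
and let $\hat\bSigma=(\hat\sigma_{ij})$ be any estimate of it, possibly
indefinite. For vectors and matrices, $\|\cdot\|_\infty$ denotes the
largest absolute entry.

\subsection{Oracle, actual and empirical risks}

For $1\le c<\infty$, the admissible allocations form the nonempty compact
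set
$$
\cW=\{\bw:\ \bw^T\bone=1,\ \|\bw\|_1\le c\}.
$$
Put $R(\bw)=\bw^T\bSigma\bw$ and $R_n(\bw)=\bw^T\hat\bSigma\bw$, and let
$\wo$ and $\wh$ be any minimizers of $R$ and $R_n$, respectively, over
$\cW$. The oracle, actual and empirical risks are $R(\wo)$, $R(\wh)$ and
$R_n(\wh)$.

\begin{theorem}
With $a_n=\|\hat\bSigma-\bSigma\|_\infty$,
\begin{equation}\label{chain}
R_n(\wh)-a_nc^2\ \le\ R(\wo)\ \le\ R(\wh)\ \le\ R_n(\wh)+a_nc^2 .
\end{equation}
In particular,
\begin{align*}
|R(\wh)-R(\wo)|&\le 2a_nc^2,\\
|R(\wh)-R_n(\wh)|&\le a_nc^2,\\
|R(\wo)-R_n(\wh)|&\le a_nc^2 .
\end{align*}
\end{theorem}

The last three inequalities say that two points of an interval are within
a diameter of each other and within a radius of the center. The chain
loses nothing. For every $c$, each position of the two points allowed by
(\ref{chain}) occurs with four assets and positive semi-definite
matrices; see Example 1 in Appendix B. Thus none of the constants can be
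reduced.

\subsection{Rates of the estimation error}

Let $\bR_1,\dots,\bR_n$ be the observed return vectors, with average
$\bar\bR$ and sample covariance matrix
$\hat\bS_n=n^{-1}\sum_t\bR_t\bR_t^T-\bar\bR\bar\bR^T$. The number of
assets $p=p_n\ge3$ may grow with $n$. Conditions 1, 2 and 3 of Appendix A
describe autoregressive, strongly mixing and weakly dependent returns.
They make explicit two assumptions that the proofs in FZY use tacitly:
bounded mean returns, and a second moment for the innovations in
Condition 1. Theorem 2 fails if either is dropped (Examples 2 and 3).

\begin{theorem}
Condition 1 implies
$\|\hat\bS_n-\bSigma\|_\infty=O_p\big(\sqrt{(\log p)/n}\big)$.
\end{theorem}

Together with Theorem 1, this puts the three risks within
$O_p(c^2\sqrt{(\log p)/n})$ of one another. The next theorem treats other
estimators and other kinds of dependence.

\begin{theorem}
The bound
\begin{equation}\label{rate}
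\|\hat\bSigma-\bSigma\|_\infty=O_p\big((\log p)^a/\sqrt n\big)
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] There are positive constants $a,C,x_0$ such that
$P\{\sqrt n|\hat\sigma_{ij}-\sigma_{ij}|>x\}\le\exp(-Cx^{1/a})$ for all
$i,j$ and $x\ge x_0$.
\item[(ii)] Condition 2 holds, $\hat\bSigma=\hat\bS_n$ and $a\ge(b+1)/2$.
\item[(iii)] Condition 3 holds, $\hat\bSigma=\hat\bS_n$ and $a=1/2$.
\end{enumerate}
\end{theorem}

In (ii), FZY require $a>(b+1)/2$ and $\log n=O(\log p)$. In (iii), with
$\gamma$ as in Condition 3, they require $\log p=o(n^{1/(2\gamma+3)})$
and a separate bound on absolute moments. Here
$\log p=O(n^{1/(2\gamma+1)})$ suffices and the moment bound is not used.

\section{Connection with earlier proofs}

\subsection{The risk inequalities}

FZY split the excess risk into three differences, discard one by its
sign, and bound the others by a supremum. They then combine their first
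two conclusions by the triangle inequality to reach the third. Our chain
uses the optimality of each portfolio once and the entrywise error bound
once at each portfolio. The bound on the excess risk alone already uses
these four comparisons. Written in the right order, they give the other
two conclusions with no further step.

\subsection{Autoregressive and mixing returns}

For Theorem 2, FZY extend Nemirovski's inequality to martingales. They
quote a second-order inequality for $\|\cdot\|_r^2$ and then compare
norms with $r=\log p$. D\"umbgen, van de Geer, Veraar and Wellner (2010)
prove the quoted inequality by differentiating the norm twice, applying
H\"older's inequality and treating the origin separately. For Theorem
3(ii), FZY start afresh from the exponential inequality of Bosq (1998,
Theorem 1.3), which rests on blocking and coupling.

Lemma 1 replaces both arguments by combining two known devices. The first
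is the log-sum-exp approximation to the maximum (Nesterov, 2005), whose
use for martingale-type bounds is familiar in learning theory (Kakade,
Shalev-Shwartz and Tewari, 2012). The second is the summation by parts of
Rio (2000) and Dedecker and Doukhan (2003). The closest result is Theorem
2.1 of Dedecker and Merlev\`ede (2015), which applies the second device
to powers of smooth norms. The advantage of log-sum-exp is that its
Hessian is a covariance matrix of signed coordinate vectors, so the
required smoothness is immediate and no change of norm is needed. We
obtain a first moment bound, which is all that the theorems require.

\subsection{Weakly dependent returns}

For Theorem 3(iii), FZY cite the Bernstein inequality of Doukhan and
Neumann (2007). Doukhan and Louhichi (1999) had expanded moments directly,
cutting each product at its largest time gap, but their bound does not
give Gaussian tails. Kallabis and Neumann (2006) and Doukhan and Neumann
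(2007) obtained such tails through cumulants. Lemma 2 returns to the cut
of Doukhan and Louhichi and keeps one more fact: the $j$ pieces of a
product occur in chronological order. This saves a factor $j!$ and makes
cumulants unnecessary. We have not seen the resulting bound stated
before.

\section{Conclusion}

The risk approximation theorem amounts to the statement that the oracle
and actual risks lie in one interval centered at the empirical risk. Its
radius is $a_nc^2$, and under each dependence model of FZY the order of
$a_n$ follows from Taylor's formula or from counting. The whole
explanation of why a gross-exposure constraint prevents error
accumulation can therefore be checked from first principles.

\section*{Appendix A: Conditions and Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The moments $\bmu=E\bR_t$ and $\bS=E\bR_t\bR_t^T$ do not depend on $t$,
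and $\cF_t=\sigma(\bR_s,\,s\le t)$. All constants are independent of $n$
and $p$. Let $\bX_t=\bR_t-\bmu$, and let $\bY_t$ list the entries of
$\bR_t\bR_t^T-\bS$ on and above the diagonal. In Conditions 1--3 we assume
$\|\bmu\|_\infty=O(1)$.\footnote{FZY use this when passing from sample
moments to $\hat\bS_n$. It is automatic under Condition 2 and cannot be
omitted under Condition 1. We do not know whether it can be omitted under
Condition 3.} Theorem 1 needs none of these assumptions.

\bigskip
\noindent\textbf{Condition 1.}\footnote{FZY print
$E(\beps_t|\cF_t)=0$ and a bound on $E\|\beps_t\|_\infty$. Read
literally, the first requirement forces $\beps_t=0$, a case covered here.
Their proof uses martingale differences and a bound on
$E\|\beps_t\|_\infty^2$, as we do.}
For each of $\bxi_t=\bX_t$ and $\bxi_t=\bY_t$ there is an autoregression
of fixed order $k$,
$$
\bxi_t=\bA_1\bxi_{t-1}+\dots+\bA_k\bxi_{t-k}+\beps_t,\qquad 1\le t\le n,
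$$
with $E(\beps_t|\cF_{t-1})=0$ and $E\|\beps_t\|_\infty^2\le K$. Moreover,
$E\|\bA_j\bxi_t\|_\infty\le K\sqrt n$ for all $j$ and $1-k\le t\le n$, and
$\bH=\mathbf I-\sum_j\bA_j$ has an inverse whose rows have $L_1$ norm at
most $K$.

\bigskip
\noindent\textbf{Condition 2.}
We have $\|\bR_t\|_\infty\le B$, and there are constants $K\ge1$ and
$b,C>0$ such that, for $q\ge1$,
$$
\alpha(q):=\sup_t\ \sup_{F\in\cF_t,\ G\in\sigma(\bR_s,\,s\ge t+q)}
|P(F\cap G)-P(F)P(G)|\le K\exp(-Cq^{1/b}).
$$

\noindent\textbf{Condition 3.}
There are constants $a_0,b_0\ge0$ and $B>0$, and a function $\rho\ge0$,
such that every coordinate process $\eta_t$ of $\bX_t$ or $\bY_t$
satisfies
\begin{equation}\label{cov}
|\cov(\eta_{s_1}\cdots\eta_{s_u},\eta_{t_1}\cdots\eta_{t_v})|
\le B^{u+v}[(u+v)!]^{b_0}\,v\,\rho(t_1-s_u)
\end{equation}
whenever $1\le s_1\le\dots\le s_u\le t_1\le\dots\le t_v\le n$, and
\begin{equation}\label{rho}
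\sum_{g\ge0}(g+1)^\ell\rho(g)\le B^\ell(\ell!)^{a_0},\qquad \ell\ge1 .
\end{equation}
With $\gamma=a_0+b_0$, we also assume $\log p=O(n^{1/(2\gamma+1)})$.

\begin{proof}[Proof of Theorem 1]
Put $\delta=a_nc^2$. On $\cW$ we have
$|R(\bw)-R_n(\bw)|\le a_n\sum_{i,j}|w_i||w_j|\le\delta$. By this and the
optimality of $\wh$ and $\wo$,
\[
R_n(\wh)-\delta\le R_n(\wo)-\delta\le R(\wo)\le R(\wh)\le R_n(\wh)+\delta .
\qedhere
\]
\end{proof}

The following lemma serves for both Theorem 2 and Theorem 3(ii).

\begin{lemma}
Let $\bxi_1,\dots,\bxi_n$ be square-integrable vectors in $\mathbb R^d$
adapted to $(\cF_t)$, and let $\bZ_t=\bxi_1+\dots+\bxi_t$, with
$\bZ_0=0$. Then $E\|\bZ_n\|_\infty\le\sqrt{2V\log(2d)}$, where
$$
V=\sum_{t=1}^nE\Big\{\|\bxi_t\|_\infty^2
+2\|\bxi_t\|_\infty\|E(\bZ_n-\bZ_t|\cF_t)\|_\infty\Big\}.
$$
\end{lemma}

\begin{proof}[Proof of Lemma 1]
Let $f(\bx)=\log\sum_{i=1}^d(e^{x_i}+e^{-x_i})$. Then
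$f(\bx)\ge\|\bx\|_\infty$, $f(0)=\log(2d)$ and $\nabla f(0)=0$. The
Hessian at $\bx$ is the covariance matrix of a vector $\bU$ that takes
the values $\pm\mathbf e_i$ with probabilities proportional to
$e^{\pm x_i}$. Hence
\begin{equation}\label{hess}
|\by^T\nabla^2f(\bx)\bz|=|\cov(\by^T\bU,\bz^T\bU)|
\le\|\by\|_\infty\|\bz\|_\infty .
\end{equation}
Taylor's formula, followed by summation by parts, gives
\begin{align*}
f(\bZ_n)-f(0)-\frac12\sum_t\|\bxi_t\|_\infty^2
&\le\sum_t\nabla f(\bZ_{t-1})^T\bxi_t\\
&=\sum_t\{\nabla f(\bZ_t)-\nabla f(\bZ_{t-1})\}^T(\bZ_n-\bZ_t).
\end{align*}
The vector in braces is $\cF_t$-measurable, and its $L_1$ norm is at most
$\|\bxi_t\|_\infty$ by (\ref{hess}). Conditioning the $t$th term on
$\cF_t$ yields $E\|\bZ_n\|_\infty\le\log(2d)+V/2$. Applied to
$\lambda\bxi_t$, this reads
$E\|\bZ_n\|_\infty\le\lambda^{-1}\log(2d)+\lambda V/2$. Take the infimum
over $\lambda>0$.
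\end{proof}

\begin{proof}[Proof of Theorem 2]
Write bars for averages over $1\le t\le n$. Since
$\bSigma=\bS-\bmu\bmu^T$ and $\bar\bR=\bmu+\bar\bX$,
\begin{equation}\label{red}
\|\hat\bS_n-\bSigma\|_\infty\le\|\bar\bY\|_\infty
+(2\|\bmu\|_\infty+\|\bar\bX\|_\infty)\|\bar\bX\|_\infty .
\end{equation}
It therefore suffices to show, for $\bxi_t=\bX_t$ and $\bxi_t=\bY_t$, that
$\|\bar\bxi\|_\infty$ has the claimed rate and is also $O_p(1)$. In both
cases the dimension is $d\le p^2$, so $\log(2d)\le3\log p$.

Summing the autoregression over $t$ gives
$$
n\bH\bar\bxi=\sum_{t=1}^n\beps_t
+\sum_{j=1}^k\sum_{i=0}^{j-1}\bA_j(\bxi_{-i}-\bxi_{n-i}).
$$
The double sum has expected norm at most $k(k+1)K\sqrt n$. For the
martingale differences $\beps_t$, Lemma 1 applies with $V\le Kn$, so
$E\|\sum_t\beps_t\|_\infty\le\sqrt{6Kn\log p}$. This expectation is also
at most $n\sqrt K$, by the triangle inequality. Multiplication by
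$\bH^{-1}$ increases the norm by a factor of at most $K$. Thus
$E\|\bar\bxi\|_\infty=O(\min\{1,\sqrt{(\log p)/n}\})$.
\end{proof}

For Theorem 3(iii) we need a moment bound.

\begin{lemma}
Let $\eta_1,\dots,\eta_n$ have mean zero and satisfy (\ref{cov}) and
(\ref{rho}). Put $\gamma=a_0+b_0$ and $L=2^{1+\gamma}B^2$. For every even
$r\ge2$,
$$
\Big\{E\Big(\sum_{t=1}^n\eta_t\Big)^r\Big\}^{1/r}
\le2L\sqrt{r\,(n+r^{2\gamma+1})}.
$$
\end{lemma}

\begin{proof}[Proof of Lemma 2]
For a nondecreasing string $T=(t_1,\dots,t_\ell)$ in $\{1,\dots,n\}$, put
$m(T)=|E\eta_{t_1}\cdots\eta_{t_\ell}|$. If $\ell\ge2$, let $g$ be the
largest of its gaps $t_{i+1}-t_i$, and put
$h(T)=\ell B^\ell(\ell!)^{b_0}\rho(g)$. If $\ell=1$, put $h(T)=0$, which
equals $m(T)$. Cutting $T$ into $T'$ and $T''$ at a largest gap, we get
$m(T)\le h(T)+m(T')m(T'')$ from (\ref{cov}). By induction on the length,
\begin{equation}\label{cut}
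m(T)\le\sum h(T_1)\cdots h(T_j),
\end{equation}
where the sum is over all ways of cutting $T$ into $j\ge1$ consecutive
pieces. Only cuttings whose pieces all have length at least 2 contribute.

We sum (\ref{cut}) over strings of length $r$. Such a string, together
with a cutting, is determined by the lengths of the pieces, their first
entries, and their internal gaps. There are at most $2^r$ choices of
lengths, and $j\le r/2$. The first entries are nondecreasing, so they can
be chosen in at most $\binom{n+j-1}{j}\le(n+r)^j/j!$ ways. A piece of
length $\ell$ has at most $(g+1)^\ell$ gap sequences with maximum $g$. By
(\ref{rho}), the sum of $h$ over its gap sequences is at most
$$
\ell B^{2\ell}(\ell!)^\gamma\le L^\ell r^{\gamma(\ell-2)},
$$
because $\ell\le2^\ell$ and $\ell!\le2r^{\ell-2}$. Expanding the $r$th
power and using $r!/j!\le r^{r-j}$, we obtain
\begin{align*}
E\Big(\sum_t\eta_t\Big)^r\le r!\sum_Tm(T)
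&\le(2L)^r\max_{j\le r/2}\frac{r!}{j!}\,(n+r)^j\,r^{\gamma(r-2j)}\\
&\le(2L)^r\,r^{r/2}\max_{j\le r/2}\,(n+r)^j\,(r^{2\gamma+1})^{r/2-j}.
\end{align*}
Both $n+r$ and $r^{2\gamma+1}$ are at most $n+r^{2\gamma+1}$, and the
lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Part (i) is the union bound, as in FZY. For $D\ge x_0$,
$$
P\{\sqrt n\|\hat\bSigma-\bSigma\|_\infty>D(\log p)^a\}\le p^{2-CD^{1/a}},
$$
which tends to zero as $D\to\infty$, uniformly in $p\ge3$. For the other
parts we use (\ref{red}), with $\bxi_t$ again standing for $\bX_t$ or
$\bY_t$.

Under Condition 2, $\|\bxi_t\|_\infty\le M:=2\max(B,B^2)$, so
$\bar\bxi$ is bounded. Let $\eta$ be a coordinate of $\bxi_{t+q}$ and let
$W$ be the sign of $E(\eta|\cF_t)$. Writing $W+1$ and $\eta+M$ as
integrals of indicators gives the classical covariance bound
$$
E|E(\eta|\cF_t)|=\cov(W,\eta)
=\int_{-1}^1\!\int_{-M}^M\cov(1_{\{W>x\}},1_{\{\eta>y\}})\,dy\,dx
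\le4M\alpha(q).
$$
Sum over coordinates, and use $\min(1,z)\le z^{1/\log p}$ for $z\ge0$:
$$
E\|E(\bxi_{t+q}|\cF_t)\|_\infty\le M\min\{1,4p^2\alpha(q)\}
\le4e^2KM\exp(-Cq^{1/b}/\log p).
$$
The sum of these exponentials over $q\ge1$ is at most the corresponding
integral over $(0,\infty)$, which is $\Gamma(b+1)(C^{-1}\log p)^b$. Hence
$V=O(n(\log p)^b)$ in Lemma 1, and
$E\|\bar\bxi\|_\infty=O((\log p)^{(b+1)/2}/\sqrt n)$. This proves (ii).

Under Condition 3, take $r=2\lceil\log p\rceil$, so that $d^{1/r}\le e$
and $r^{2\gamma+1}=O(n)$. By Lemma 2,
$$
E\|\bar\bxi\|_\infty\le\Big(\sum_{i=1}^dE\bar\xi_i^{\,r}\Big)^{1/r}
\le\frac{2eL}{n}\sqrt{r(n+r^{2\gamma+1})}
=O\Big(\sqrt{\frac{\log p}{n}}\Big).
$$
This is also $O(1)$, since $\log p=O(n)$, and (iii) follows.
\end{proof}

\section*{Appendix B: Examples on Constants and Conditions}

These examples are not used in the proofs.

\bigskip
\noindent\textbf{Example 1.}
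Fix $c\ge1$, $\delta>0$ and $-\delta\le x\le y\le\delta$. On
$\mathbb R^4$ put $\psi=(w_1-w_2+w_3-w_4)/c$ and $\phi=(w_3-w_4)/c$, and
define
\begin{align*}
R_n(\bw)&=\delta\psi^2+\delta(3\bw^T\bone-\psi)^2,\\
R(\bw)&=(\delta+x)\psi^2+\delta(3\bw^T\bone-\psi)^2+(y-x)\phi^2 .
\end{align*}
Both quadratic forms are positive semi-definite. The entries of
$\bSigma-\hat\bSigma$ are $\pm x/c^2$ or $\pm y/c^2$, so
$a_nc^2\le\delta$. On $\cW$ we have $\psi\le1$, and
$\kappa\psi^2+\delta(3-\psi)^2$ is nonincreasing in this range when
$0\le\kappa\le2\delta$. The admissible portfolios
$$
\bu=\tfrac12(1+c,\,1-c,\,0,\,0)^T,\qquad
\bv=\tfrac12(0,\,0,\,1+c,\,1-c)^T
$$
have $(\psi,\phi)=(1,0)$ and $(1,1)$. We may therefore take $\wo=\bu$ and
$\wh=\bv$. The empirical, oracle and actual risks are then $5\delta$,
$5\delta+x$ and $5\delta+y$. With $x=-\delta$ and $y=\delta$, all three
bounds in Theorem 1 are equalities.

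Sharpness does not depend on the tie in the empirical problem. Adding
$\tau\|\bw-(\bw^T\bone)\bv\|_2^2$ to both forms makes $\bv$ the unique
empirical minimizer, and the three risks tend to the values above as
$\tau\downarrow0$.

\bigskip
In the next two examples $p=n$ and $\bR_t=\zeta_t\bone$, where for each
$n$ the $\zeta_t$ are independent and identically distributed. We take
$\bA_j=0$.

\bigskip
\noindent\textbf{Example 2.}
Let $\zeta_t$ be symmetric with $P(\zeta_t^2>x)=x^{-3/2}$ for $x\ge1$. The
means are zero and $E\|\beps_t\|_\infty$ is bounded. By the stable central
limit theorem, $n^{1/3}$ times the error of the sample variance has a
nondegenerate stable limit. A first moment in Condition 1 therefore does
not suffice for Theorem 2.

\bigskip
\noindent\textbf{Example 3.}
Let $\zeta_t=-\sqrt n$ with probability $1/n$, and $\zeta_t=\sqrt n$
otherwise. Then $\bY_t=0$ and $\mathrm{var}(\zeta_t)=4(1-1/n)$, so
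Condition 1 holds apart from the bound on the means. With probability
tending to $1/e$, all observations coincide and $\hat\bS_n=0$. The sample
covariance matrix is thus not even consistent.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Bosq, D. (1998). \emph{Nonparametric Statistics for Stochastic
Processes}, 2nd ed. Springer.
\item Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and
applications. \emph{Stochastic Process. Appl.} 106, 63--80.
\item Dedecker, J. and Merlev\`ede, F. (2015). Moment bounds for dependent
sequences in smooth Banach spaces. \emph{Stochastic Process. Appl.} 125.
arXiv:1404.0563.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A
Probabilistic Theory of Pattern Recognition}. Springer.
\item Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition
and applications to moment inequalities. \emph{Stochastic Process. Appl.}
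84, 313--342.
\item Doukhan, P. and Neumann, M. H. (2007). Probability and moment
inequalities for sums of weakly dependent random variables, with
applications. \emph{Stochastic Process. Appl.} 117, 878--903.
\item D\"umbgen, L., van de Geer, S. A., Veraar, M. C. and Wellner, J. A.
(2010). Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly}
117, 138--160.
\item Fan, J., Li, Y. and Yu, K. (2012). Vast volatility matrix estimation
using high-frequency data for portfolio selection. \emph{J. Amer. Statist.
Assoc.} 107, 412--428. arXiv:1004.4956.
\item Fan, J., Zhang, J. and Yu, K. (2008). Asset allocation and risk
assessment with gross exposure constraints for vast portfolios.
arXiv:0812.2604.
\item Fan, J., Zhang, J. and Yu, K. (2012). Vast portfolio selection with
gross-exposure constraints. \emph{J. Amer. Statist. Assoc.} 107, 592--606.
\item Greenshtein, E. and Ritov, Y. (2004). Persistence in
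high-dimensional linear predictor selection and the virtue of
overparametrization. \emph{Bernoulli} 10, 971--988.
\item Jagannathan, R. and Ma, T. (2003). Risk reduction in large
portfolios: Why imposing the wrong constraints helps. \emph{J. Finance}
58, 1651--1683.
\item Kakade, S. M., Shalev-Shwartz, S. and Tewari, A. (2012).
Regularization techniques for learning with matrices. \emph{J. Mach.
Learn. Res.} 13, 1865--1890.
\item Kallabis, R. S. and Neumann, M. H. (2006). An exponential inequality
under weak dependence. \emph{Bernoulli} 12, 333--350.
\item Markowitz, H. (1952). Portfolio selection. \emph{J. Finance} 7,
77--91.
\item Nesterov, Yu. (2005). Smooth minimization of non-smooth functions.
\emph{Math. Program.} 103, 127--152.
\item Rio, E. (2000). \emph{Th\'eorie asymptotique des processus
al\'eatoires faiblement d\'ependants}. Springer.
\end{list}

\end{document}
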